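# Fair allocation with conflict graphs: hardness can begin at any number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fair $k$-Division Under Conflicts, the items are the vertices of a graph, each of $k$ agents receives an independent set, and the smallest profit is to be maximized. On every graph class classified by Chiarelli et al., the problem is either pseudo-polynomial for all fixed $k$ or strongly NP-hard already for two agents. We show that this pattern fails even for classes of chordal bipartite graphs defined by finitely many forbidden induced subgraphs. For every $k_0\ge2$, one such class admits a pseudo-polynomial algorithm and an FPTAS for fewer than $k_0$ agents, and is strongly NP-hard from $k_0$ agents on. The case $k_0=2$ settles their open problem on chordal bipartite graphs. If $\mathrm P\ne\mathrm{NP}$, then any interval of values $k\ge 2$ can be made NP-intermediate, and pseudo-polynomial solvability for a given $k\ge2$ is undecidable from the forbidden subgraphs. Under the Exponential Time Hypothesis, for every computable nondecreasing $f\ge2$ there is such a class on which the optimal running time for $k\ge2$ agents and unary inputs of length $N$ is $2^{\Theta(\log^{f(k)}N)}$.

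## 1 Introduction

Suppose that indivisible items are shared among $k$ agents and that certain pairs of items must not go to the same agent. Chiarelli, Krnc, Milanič, Pferschy, Pivač and Schauer [6] represented these pairs by a conflict graph. They asked on which graph classes the profit of the worst-off agent can be maximized efficiently. For $k\ge2$ the problem contains Partition, so the relevant line runs between pseudo-polynomial solvability and strong NP-hardness.

They also proved that hardness passes from $k$ to $k+1$ agents on every *sustainable* class, in particular on every class closed under adding isolated vertices. On all classes classified in [6,7], the converse holds too for $k\ge 2$, so the case of two agents determines all larger ones. We show that monotonicity is in fact the only restriction on how easy, intermediate and hard cases can follow one another for $k\ge2$.

### 1.1 Problem definitions

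A *partial $k$-coloring* of a graph $G=(V,E)$ is a tuple $(X_1,\dots,X_k)$ of disjoint independent sets. Given nonnegative integer profits $p_j(v)$, its *satisfaction level* is $\min_j p_j(X_j)$.

> **Fair $k$-Division Under Conflicts**
>
> **Input:** A graph $G$ and profit functions $p_1,\dots,p_k$ on its vertices.
>
> **Task:** Find a partial $k$-coloring whose satisfaction level is as large as possible.

The number $k$ is always fixed. We write $n=|V|$ and $Q=\max_jp_j(V)$. The decision version asks whether a given level $q$ is attainable.

For a class $\mathcal G$, let $L_k(\mathcal G)$ be the set of yes-instances with $G\in\mathcal G$ and all numbers in unary. The problem is *strongly NP-complete* on $\mathcal G$ if $L_k(\mathcal G)$ is NP-complete under many-one reductions. It is *intermediate* if $L_k(\mathcal G)$ is neither in P nor NP-complete.

### 1.2 Our goal and contributions

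Our goal is to determine how the complexity on a single class can depend on $k$. Call a class *admissible* if it is defined by finitely many forbidden induced subgraphs, contains only chordal bipartite graphs, and is closed under adding isolated vertices.

**Theorem 1.** *For every $k_0\ge2$ there is an admissible class on which Fair $k$-Division Under Conflicts has a pseudo-polynomial algorithm and an FPTAS for each $k<k_0$, and is strongly NP-complete for each $k\ge k_0$.*

Taking $k_0=2$ answers a question from [6, Section 5].

**Corollary 2.** *For every $k\ge2$, the problem is strongly NP-complete on chordal bipartite graphs.*

The easy and hard values of $k$ can be separated by any interval of intermediate ones.

**Theorem 3.** *Assume $\mathrm P\neq\mathrm{NP}$, and let $2\le k_1\le k_2\le\infty$. There is an admissible class on which the problem is pseudo-polynomial for $k<k_1$, intermediate for $k_1\le k<k_2$, and strongly NP-complete for $k\ge k_2$.*

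Under the Exponential Time Hypothesis (ETH), we can prescribe running times.

**Theorem 4.** *Assume ETH, and let $f:\{2,3,\dots\}\to\{2,3,\dots\}$ be computable and nondecreasing.*

*(a) There is an admissible class on which, for every $k\ge2$, the problem is solvable in time $2^{O(\log^{f(k)}(n+Q))}$ but not in time $2^{o(\log^{f(k)}(n+Q))}$.*

*(b) There is an admissible class on which the problem is pseudo-polynomial for every $k$, but for all sufficiently large $k$ is not solvable in time $O((n+Q)^{f(k)})$.*

For $f(k)=k$, part (a) gives one class on which every additional agent causes a superpolynomial loss. Part (b) contrasts with the algorithms of [6], whose exponents are all linear in $k$.

Finally, the classification sought in [6] has no effective solution.

**Theorem 5.** *(a) Assume $\mathrm P\ne\mathrm{NP}$ and fix $k\ge2$. Given the forbidden induced subgraphs of an admissible class, it is undecidable whether the problem is pseudo-polynomial on that class. The same holds for strong NP-completeness.*

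*(b) Let $\psi$ be a computable map from finite sets of graphs to positive integers. Some finite set $\mathcal F$ of forbidden induced subgraphs defines an admissible class on which the problem is pseudo-polynomial for all $k\le\psi(\mathcal F)$, but strongly NP-complete for some larger $k$.*

All these results follow from one construction. Its graphs consist of a dense part, with almost nested neighborhoods, to which short paths are attached. The dense part has two roles. First, it lets small forbidden subgraphs compare distant positions on a long path, and so force the path to spell out a computation. Second, it makes each agent choose a threshold in the nesting order. Some paths transmit information only if $r$ different thresholds have been chosen, and the computation determines $r$.

Section 2 defines the classes, Sections 3 and 4 give the lower and upper bounds, and Section 5 derives the theorems.

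### 1.3 Overview of related work

Strong NP-hardness for $k\ge2$ was proved in [6] for bipartite graphs and their line graphs. The same paper gives pseudo-polynomial algorithms for biconvex, chordal and cocomparability graphs and for bounded treewidth. These were extended in [7] to convex bipartite graphs, bounded clique-width and bounded tree-independence number. Parameterized versions are studied in [2]. For related scheduling problems without conflicts, [4] gives conditional lower bounds with exponents linear in $k$.

For $k=1$ the problem is Weighted Independent Set. On every class defined by finitely many forbidden induced subgraphs, it is either NP-hard [1] or solvable in quasi-polynomial time [8], and a simple test on the forbidden graphs tells which result applies. Theorem 5 shows how different the case $k=2$ is.

We use several earlier ideas. The counting argument in our reduction from Clique adapts the bipartite reduction of [6]. The device of guessing restrictions and setting profits to zero also comes from there. Huang, Johnson and Paulusma [9] obtained hard chordal bipartite instances of List 4-Coloring by adding edges between vertices with disjoint lists, and our dense part builds on this idea. Undecidability of structural properties of hereditary classes was proved in [3,5]. The proof of Theorem 3 uses Ladner's delayed diagonalization [11].

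### 1.4 Definitions and notation

A graph is *chordal bipartite* if all its induced cycles have length four. We write $u\sim v$ for adjacency. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them. Logarithms are binary. We use three known results.

- On bipartite graphs, the case $k=1$ is solvable in polynomial time [13].
- On graphs of treewidth at most two, the problem is solvable in time $O(n^2(n+(Q+1)^{2k}))$ and has an FPTAS [6, Sections 3.4 and 4].
- Clique asks whether an $m$-vertex graph $\Gamma$ has a clique of size $\ell$. It is NP-complete, and under ETH there is $\delta>0$ such that it cannot be solved in time $O(2^{\delta m})$ [10].

By adding three universal vertices, we assume throughout that $\Gamma$ has minimum degree at least three and that $2\le\ell\le m$.

## 2 Graph classes defined by schedules

### 2.1 Schedules

A *schedule* is a deterministic Turing machine, with one semi-infinite tape, that runs forever on the empty input and whose states are labeled by commands. Each step executes the command of the current state. The commands act on two registers, the *rank* $r$ and the *size* $s$, initially $(r,s)=(2,1)$.

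| Command | Effect |
|---|---|
| wait | none |
| raise | $r\leftarrow r+1$ |
| double | $s\leftarrow 2s$ |
| reset | $(r,s)\leftarrow(2,1)$ |
| emit | output a *burst* of rank $r$ and size $s$ |

Let $S_k(\tau)$ be the total size of the bursts of rank at most $k$ emitted up to step $\tau$.

**Theorem 6.** *From a schedule $M$ one can compute the forbidden induced subgraphs of an admissible class $\mathcal G(M)$ with the following properties for every fixed $k\ge2$.*

*(i) Given a step $\tau$ in which $M$ emits a burst of rank at most $k$ and size at least $m$, any $m$-vertex instance of Clique can be transformed into an equivalent instance of $L_k(\mathcal G(M))$ in time $O(2^{c\tau})$. Here $c$ is an absolute constant.*

*(ii) On $\mathcal G(M)$, the problem is solvable in time $(k+1)^{S_k(\log n)}(n+Q)^{O(k)}$. If $S_k(\tau)=O(\tau)$, it also has an FPTAS.*

We first encode $M$ by a recurrence. The routine proof is in Appendix A.

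**Lemma 7.** *From $M$ one can compute an alphabet $\Sigma=\{1,\dots,\sigma\}$, a letter $w_0$, a map $\varphi:\Sigma^2\to\Sigma$, and sets of stop letters, gate letters and rising letters, with the following properties. Put*
$$w_i=\varphi(w_{i-1},w_{\lfloor i/2\rfloor})\qquad(i\ge1).$$
*Call $t$ a stop if $w_t$ is a stop letter. Its run is the longest, possibly empty, interval of positive indices that ends at $t$ and carries only gate letters. Its rank is two plus the number of rising letters in its run. Then:*

*(a) Every stop is even and at least $8$. Its run is empty or begins at an even index with a rising letter.*

*(b) If step $\tau\ge1$ emits a burst of rank $r$ and size $s$, then $[2^{\tau+2},2^{\tau+3})$ contains exactly $s$ stops, all of rank $r$. Otherwise it contains none.*

### 2.2 The forbidden subgraphs

Put $h=2\sigma+8$ and $g=2h$. The following notions are defined in an arbitrary graph $G$.

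The *core* $K$ consists of the vertices that have degree at least three or have two neighbors of degree at least three. An edge $uv$ of $G[K]$ is

- a *tie* if it is anticomplete to another edge of $G[K]$;
- a *joint* if $G$ has a four-cycle $ucdv$ such that $\{c,d\}$ is anticomplete to some three-vertex path of $G[K]$.

Ties and joints are called *links*. A *root* is a vertex incident with at least three links. A *track* is a walk along links that never immediately reverses a step.

A *gap* is a track $v_0\dots v_g$, and its *middle link* is $v_hv_{h+1}$, in this order. A *cell with letter* $\lambda\in\Sigma$ is a track $\alpha=v_0\dots v_{2\lambda+6}$ in which $v_3$ is adjacent to neither end. We write
$$\operatorname{first}(\alpha)=v_0,\qquad \operatorname{eye}(\alpha)=v_3,\qquad \operatorname{last}(\alpha)=v_{2\lambda+6},$$
and denote its letter by $\lambda(\alpha)$. For cells $\alpha,\beta$ we say that

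- $\alpha$ is *initial at a root $z$* if a gap starting at $z$, followed by $\alpha$, forms a track;
- $\beta$ *follows* $\alpha$ if $\alpha$, a gap and $\beta$ form a track;
- $\alpha$ is *final* if some track consists of $\alpha$, a gap and $g$ further steps, where no initial part of those last $g$ steps is a cell;
- $\alpha$ *sees* $\beta$ if $\operatorname{eye}(\alpha)\not\sim\operatorname{first}(\beta)$;
- $\alpha$ is a *parent* of $\beta$ if it sees $\beta$, and it is initial or follows a cell that does not see $\beta$.

A *leg* $\alpha_0,\dots,\alpha_t$ at a root $z$ is a track from $z$ consisting of a gap, the cell $\alpha_0$, a gap, the cell $\alpha_1$, and so on. It is *complete* if $\alpha_t$ is final.

The class $\mathcal G(M)$ consists of the graphs that obey the following rules.

**(R1)** There is no induced $P_{10}$, and no induced cycle of length $3,5,6,\dots,10$.

**(R2)** Distinct ties are disjoint, and no tie is a joint. If $xbay$ is a path in $G[K]$ and $ba$ is a tie, then $xy$ is an edge and is not a tie.

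**(R3)** In every track of length $2g$ from a root, a cell begins after exactly $g$ steps. No track of length between $1$ and $2g$ both starts and ends at a root. No track consisting of a cell and at most $2g$ further steps ends at a root.

**(R4)** If $\alpha$ is initial and $\beta_0,\dots,\beta_i$ is a leg with $i\le3$, then $\alpha$ sees $\beta_i$ if and only if $i\le1$.

**(R5)** Suppose that $\alpha'$ follows $\alpha$, $\beta'$ follows $\beta$, and $\beta''$ follows $\beta'$. Then $\operatorname{eye}(\alpha)\sim\operatorname{first}(\beta)$ if and only if $\operatorname{eye}(\alpha')\sim\operatorname{first}(\beta'')$. The same holds with last in place of first.

**(R6)** Initial cells have letter $w_0$, and final cells have stop letters. If $\beta'$ follows $\beta$ and $\alpha$ is a parent of $\beta'$, then $\lambda(\beta')=\varphi(\lambda(\beta),\lambda(\alpha))$.

**(R7)** If $\alpha,\beta$ are initial at distinct roots, then $\operatorname{eye}(\alpha)\sim\operatorname{last}(\beta)$ or $\operatorname{eye}(\beta)\sim\operatorname{last}(\alpha)$. The eye of a common parent of two final cells is adjacent to both or neither of their last vertices.

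**(R8)** Consider a track consisting of a cell, a gap with middle link $ba$, and a cell $\beta$ with a gate letter. If $\beta$ is final, then $ba$ is not a joint. If the track extends by a gap whose middle link $b'a'$ is a tie, and then by a cell $\gamma$, then $ba$ is not a joint and $a'\not\sim b$. If moreover $\gamma$ has a rising letter, then $a\sim b'$.

**Lemma 8.** *The class $\mathcal G(M)$ is admissible, and its forbidden induced subgraphs are computable from $M$.*

*Proof.* Being a core vertex, tie, joint, root or track of a given length is expressible by an existential first-order formula over adjacency and equality. Whether a given track is a cell depends only on adjacencies among its own vertices. Hence the five relations on cells are existential too.

A violation of a rule asserts the existence of boundedly many such objects, together with some adjacencies and non-adjacencies. Thus "$G$ violates a rule" is an existential sentence, computable from $M$. If it has $\nu$ variables in prenex form, then $\mathcal G(M)$ is defined by forbidding all violating graphs on at most $\nu$ vertices.

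By (R1), every induced cycle has length four. Adding an isolated vertex affects no rule. ∎

## 3 Hardness results

We prove Theorem 6(i). Let $(\Gamma,\ell)$ be an instance of Clique with $V(\Gamma)=\{1,\dots,m\}$, and let $r\le k$ be the rank of the given burst. By Lemma 7, we can choose distinct stops $t_1,\dots,t_m<2^{\tau+3}$ of rank $r$.

### 3.1 The conflict graph

Replace each edge $zz'$ of $\Gamma$ by a path, its *thread*. The thread consists of an *arm* at $z$, a connecting path of length $2g$, and an arm at $z'$. Read from $z$, the arm at $z$ consists of *pieces* $0,1,\dots,t_z$, each preceded by a path of length $g$. Piece $i$ is a path of length $2w_i+6$.

Let $H$ be the resulting subdivision of $\Gamma$. All these lengths are even, so $H$ has a bipartition $(A,B)$ with $V(\Gamma)\subseteq B$.

For each $i$ in the run of $t_z$, the $(h+1)$-st edge of the path preceding piece $i$ is a *gate*. Its *level* is the number of rising letters in the run up to and including index $i$. By Lemma 7(a), the levels occurring in each arm are exactly $1,\dots,r-2$. Each arm has no gates if $r=2$, and an odd number of gates otherwise. So every thread has an even number of gates.

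We assign a *height* $\eta$ to each vertex of $H$. In the table, pieces belong to an arm at $z$.

| Vertex | Height |
|---|---|
| first vertex of piece $i$ | $\lfloor i/2\rfloor$ |
| fourth vertex of piece $i$ | $i+z/(m+1)$ |
| last vertex of piece $i$ | $\lfloor i/2\rfloor+z/(m+1)$ |
| either end of a gate of level $\mu$ | $\mu-r$ |
| any other vertex of $A$ | $-\infty$ |
| any other vertex of $B$ | $+\infty$ |

Let $D$ be the bipartite graph in which $a\in A$ and $b\in B$ are adjacent if $\eta(a)<\eta(b)$ or $ab$ is a gate. Every edge of $H$ other than a gate has an end of infinite height, so $H\subseteq D$.

To obtain $G$ from $D$, add for each non-gate edge $uv$ of $H$ a path $ucdv$ with new vertices $c,d$. We call it the *handle* on $uv$. Finally, add $k$ isolated vertices. The bipartition $(A,B)$ extends to $G$.

**Lemma 9.** *The graph $G$ belongs to $\mathcal G(M)$.*

*Proof.* If edges $ab$ and $a'b'$ of $D$ are anticomplete, where $a,a'\in A$, then
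$$\eta(a)\le\eta(b)\le\eta(a')\le\eta(b')\le\eta(a).$$
So they are gates of the same level. Conversely, distinct gates of the same level are anticomplete. Since gates are disjoint, no edge of $D$ is anticomplete to a three-vertex path of $D$. In particular, $D$ has no induced $P_6$. It also has no induced cycle of length at least six, as every edge of such a cycle would be a gate.

An induced cycle through an inner vertex of a handle is the four-cycle of that handle. An induced path can contain inner vertices of handles only among its first two and last two vertices, so it has at most nine vertices. This proves (R1).

The core of $G$ is $V(H)$. Every level occurs in several arms, so the ties are exactly the gates. A four-cycle witnessing a joint cannot lie in $D$, so it is the cycle of a handle. Conversely, $H$ has a three-vertex path avoiding both ends of any given edge. Hence the joints are exactly the non-gate edges of $H$. Thus the links form the graph $H$, and the roots are the vertices of $\Gamma$.

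If $xbay$ is a path in $D$ and $ba$ is a gate with $b\in B$, then $\eta(x)<\eta(b)=\eta(a)<\eta(y)$. This proves (R2).

Next we identify the cells. A cell has length at most $h-2$, so it is a path of $H$. Its eye is nonadjacent to its two ends and lies on the opposite side, so all three have finite height. The vertices of finite height come in groups, three for each piece and two for each gate. Distinct groups are at distance at least $h-1$ in $H$. The three vertices therefore belong to one piece. Their sides identify the eye, and the distances $3$ and $2w_i+3$ determine the direction. So the cells are exactly the pieces, read away from their roots, and piece $i$ has letter $w_i$.

It follows that the initial cells are the pieces numbered $0$, and the final cells are the last pieces of arms. One cell follows another exactly when it is the next piece of the same arm. Rule (R3) is now immediate from the lengths.

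A piece numbered $j$ sees a piece numbered $i$, in any arm, if and only if $j\ge\lfloor i/2\rfloor$. It is a parent of that piece if and only if $j=\lfloor i/2\rfloor$. This gives (R4) and (R6). In (R5), both heights being compared increase by one.

If $z<z'$, then the eye of an initial cell at $z$ is lower than the last vertex of an initial cell at $z'$, so these vertices are adjacent. The stops $t_z$ are even and distinct. Hence final cells with a common parent belong to the same root, and their last vertices have equal height. This gives (R7).

In both cases of (R8), the index of $\beta$ lies in the run, so $ba$ is a gate. Levels do not decrease along an arm, and they increase at rising letters. This gives the required adjacencies. ∎

### 3.2 The profits

Divide the internal vertices of each thread into *units*. The two ends of a gate form one unit, and every other vertex forms its own. A single vertex of $B$ is owned by agent $1$, a single vertex of $A$ by agent $2$, and a gate of level $\mu$ by agent $\mu+2\le k$.

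The *segment* of a unit is the path formed by the unit and the four inner vertices of the two handles attached to it. It has the same owner as the unit. The middle edges of the first and last handles of a thread form two further segments, the *end segments*, both owned by agent $1$.

Consecutive segments of a thread share one edge and have different owners. Any other two segments are disjoint. A thread has an odd number of internal vertices and an even number of gates, so it has an odd number of segments.

Let $E_j$ be the set of edges in the segments owned by agent $j$. Put $Y_1=V(\Gamma)$. Let $Y_2$ contain, for each thread, the $B$-vertex of one of its end segments. Put $Y_j=\emptyset$ for $j\ge3$. On the non-isolated vertices, define
$$p_j(v)=m^2\deg_{E_j}(v)+\mathbf 1_{Y_j}(v).$$
Set
$$q_1=m^2|E_1|+m-\ell,\qquad q_2=m^2|E_2|+\binom\ell2,\qquad q_j=m^2|E_j|\quad(j\ge3),$$
and $q=\max_jq_j$. The $j$-th isolated vertex is worth $q-q_j$ to agent $j$ and nothing to the others. Thus level $q$ is attainable exactly when every agent $j$ can simultaneously collect $q_j$ from the remaining vertices.

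**Lemma 10.** *Level $q$ is attainable if and only if $\Gamma$ has a clique of size $\ell$.*

*Proof.* Suppose that $(X_1,\dots,X_k)$ attains $q$. Since $X_j$ is independent and $|Y_j|<m^2$, the set $X_j$ contains exactly one end of each edge of $E_j$. Hence the owner of a segment takes exactly its $A$-vertices or exactly its $B$-vertices. By disjointness, these sides alternate along each thread, so the two end segments use the same side.

Call the thread *selected* if that side is $A$. Neither end of a selected thread lies in $X_1$, because each has a neighbor in $X_1$. A vertex of $Y_2$ lies in $X_2$ exactly when its thread is selected. The bound $q_2$ therefore gives at least $\binom\ell2$ selected threads. By the bound $q_1$, they have at most $\ell$ ends in total. These ends form a clique of size $\ell$.

Conversely, given such a clique, choose alternating sides along the threads so that exactly the threads within the clique are selected. Give each owner the chosen side of each of its segments. Give agent $1$ also the vertices of $\Gamma$ outside the clique. The resulting sets are disjoint and have profits $q_j$.

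No agent receives both ends of an edge of a handle. Within $D$, agent $1$ receives only $B$-vertices and agent $2$ only $A$-vertices. Agent $\mu+2$ receives only one end of each gate of level $\mu$, and these gates are pairwise anticomplete. So all sets are independent. ∎

Since $m\le2^\tau$, the graph has $O(8^\tau)$ vertices and the profits are $O(32^\tau)$. The construction takes time polynomial in these quantities, which proves Theorem 6(i).

## 4 Algorithms for the constructed classes

Now let $G$ be an arbitrary graph in $\mathcal G(M)$, and let $k\ge2$. We show that after polynomially many guesses, only a few vertices keep the treewidth above two.

### 4.1 The structure of legs

**Lemma 11.** *(a) Every track of positive length that starts and ends at a root begins with a complete leg.*

*(b) In a leg $\alpha_0,\dots,\alpha_t$, the cell $\alpha_i$ has letter $w_i$. If the leg is complete, then $t$ is a stop.*

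*(c) Complete legs at distinct roots have distinct stops.*

*Proof.* (a) By (R3), the track has length more than $2g$ and begins with a gap and a cell. Also by (R3), more than $2g$ steps remain after any cell on it. So that cell is final, or the track continues with a gap and another cell. The track is finite, so we reach a final cell.

(b) Let $(\alpha_j)$ and $(\beta_i)$ be legs, possibly equal. By (R4), (R5) and induction on $j$, the cell $\alpha_j$ sees $\beta_{2j},\beta_{2j+1}$ and does not see $\beta_{2j+2},\beta_{2j+3}$, whenever these cells exist. Thus $\alpha_{\lfloor i/2\rfloor}$, if it exists, is a parent of $\beta_i$. Taking the two legs equal, the claim follows from (R6) by induction.

(c) Suppose that complete legs $(\alpha_i)$ and $(\beta_i)$ at distinct roots both have stop $2j$. By (R7), we may assume that $\operatorname{eye}(\alpha_0)\sim\operatorname{last}(\beta_0)$. By the definition of a cell, $\operatorname{eye}(\alpha_0)\not\sim\operatorname{last}(\alpha_0)$. Applying (R5) $j$ times shows that $\operatorname{eye}(\alpha_j)$ is adjacent to $\operatorname{last}(\beta_{2j})$ but not to $\operatorname{last}(\alpha_{2j})$. Since $\alpha_j$ is a parent of both final cells, this contradicts (R7). ∎

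Let $C$ be the graph obtained from $G[K]$ by deleting all ties.

**Lemma 12.** *(a) One can compute in polynomial time at most $n+1$ independent sets of $C$, called containers, such that every independent set of $C$ lies in one of them.*

*(b) A complete leg whose stop has rank $r\ge3$ contains $r$ sets, each a single vertex or the two ends of a tie of the leg, such that any two are joined by an edge of $C$.*

*Proof.* (a) Fix a bipartition $(A,B)$ of $G[K]$. Suppose that edges $xb$ and $ay$, with $x,a\in A$, are anticomplete in $C$. They are not ties, so they are not anticomplete in $G$. By symmetry, we may assume that $ba$ is a tie. Then $xy\in E(C)$ by (R2), a contradiction.

We can therefore order $A$ as $u_1,u_2,\dots$ with $N_C(u_1)\subseteq N_C(u_2)\subseteq\cdots$. As containers, take $B$ and the sets $\{u_1,\dots,u_i\}\cup(B\setminus N_C(u_i))$.

(b) Let the run be $\{i_0,\dots,t\}$, and let $b_ia_i$ be the middle link of the gap before cell $i$. All $a_i$ lie on the same side of $G$. By (R8) and downward induction, $b_ia_i$ is a tie for each $i$ in the run. For $i_0\le i<t$ we also have $a_{i+1}\not\sim b_i$. If $w_{i+1}$ is rising, then $a_i\sim b_{i+1}$, and this edge lies in $C$ because ties are disjoint.

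We claim that for $i_0\le i<t$,
$$N_C(b_i)\subseteq N_C(b_{i+1})\qquad\text{and}\qquad N_C(a_{i+1})\subseteq N_C(a_i).\tag{1}$$
Let $x\in N_C(b_i)$, so that $x\ne a_{i+1}$. If $x\not\sim b_{i+1}$, then $xb_i$ is anticomplete to $a_{i+1}b_{i+1}$, although it is not a tie. So $xb_{i+1}$ is an edge, and it lies in $C$ because ties are disjoint. The second inclusion is symmetric.

By (1), we have $a_ib_j\in E(C)$ whenever $i_0\le i<j\le t$ and $w_j$ is rising. Let $x$ be the vertex before $b_{i_0}$ on the leg, and let $y$ be the vertex after $a_t$. The edges $xb_{i_0}$ and $a_ty$ lie in $C$. By (1), so do $xb_i$ and $a_iy$ for every $i$ in the run. Then $xy\in E(C)$ by (R2).

The required sets are $\{x\}$, $\{y\}$, and the $r-2$ sets $\{a_i,b_i\}$ with $i$ in the run and $w_i$ rising. ∎

### 4.2 Reduction to treewidth two

Choose containers $I_1,\dots,I_k$, and put
$$U_j=I_j\cup(V(G)\setminus K),\qquad F=G[U_1]\cup\dots\cup G[U_k].$$
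Every edge of $F$ between core vertices is a tie.

**Lemma 13.** *One can find in polynomial time a set $Z$ of at most $\max\{2,S_k(\log n)\}$ vertices such that $F-Z$ has treewidth at most two.*

*Proof.* Extending the term from Section 3, call a path $ucdv$ a *handle with base $uv$* if $u\sim v$, the vertices $c,d$ have degree two in $G$, and $u,v$ have degree at least three. Note that $c,d\notin K$.

We claim that every cycle of $F$ is a block of $F$ or consists of ties and handles. Its non-core vertices have degree two in $G$, so it is a block if it has at most one core vertex. Otherwise, its core vertices divide it into paths with distinct ends. The paths of length one are ties.

Consider a longer such path $P$. A core vertex of degree two has only core neighbors, so the ends of $P$ have degree at least three. Hence $P$ does not have length two, since its middle vertex would be in the core. A shortest cycle of $G$ through the first edge of $P$ is induced, so it has length four. It also contains all of $P$. Thus $P$ is a handle, proving the claim.

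Let $H_F$ be the graph formed by the ties in $F$ and the bases of the handles contained in $F$. It suffices to find $Z\subseteq K$ such that every component of $H_F-Z$ is a tree or a cycle. Indeed, attaching handles to edges of such a graph keeps its treewidth at most two. By the claim, every block of $F-Z$ is then a vertex, an edge, a cycle, or a subgraph of the resulting graph.

Suppose first that the base $uv$ of some handle in $F$ is not a joint. Then every three-vertex path of $G[K]$ contains $u$ or $v$, so $Z=\{u,v\}$ works.

Otherwise, all edges of $H_F$ are links. Let $Z$ be the set of roots lying on cycles of $H_F$. A cycle of $H_F-Z$ contains no root, so it is a whole component.

It remains to bound $|Z|$. For $z\in Z$, traverse a cycle of $H_F$ from $z$ back to $z$. By Lemma 11, this track begins with a complete leg, whose stop $t(z)$ is at most $n$. We show that the rank $r$ of this stop is at most $k$, which is clear if $r=2$.

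Every vertex of the leg belongs to $F$. Every tie of the leg is an edge of $F$, since it is not a joint and hence not the base of a handle in $F$. So each of the $r$ sets of Lemma 12(b) lies in some $I_j$. No two lie in the same $I_j$, and therefore $r\le k$.

The stops $t(z)$ are distinct by Lemma 11(c). Lemma 7(b) now gives $|Z|\le S_k(\log n)$. ∎

*Proof of Theorem 6(ii).* Enumerate the at most $(n+1)^k$ choices of containers. For each, compute $Z$ and enumerate the partial $k$-colorings $(Z_1,\dots,Z_k)$ of $F[Z]$. Put
$$U'_j=U_j\setminus\bigl((Z\setminus Z_j)\cup N_F(Z_j)\bigr),\qquad F'=G[U_1']\cup\dots\cup G[U_k'].$$
The graph $F'$ is a subgraph of $F$ with no edge incident with $Z$, so it has treewidth at most two.

Set $p_j$ to zero outside $U'_j$, solve the problem on $F'$, and intersect the $j$-th color class with $U'_j$. This gives a partial $k$-coloring of $G$ with the same satisfaction level. Conversely, every partial $k$-coloring $(X_1,\dots,X_k)$ of $G$ satisfies $X_j\subseteq U'_j$ for all $j$ in one of the enumerated cases. So the best solution found is optimal.

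There are at most $(n+1)^k(k+1)^{S_k(\log n)+2}$ cases, which gives the running time. If $S_k(\tau)=O(\tau)$, this number is polynomial in $n$, and applying the FPTAS in each case gives an FPTAS. ∎

## 5 Dependence on the number of agents

The case $k=1$ is polynomial on every admissible class, so let $k\ge2$. Theorem 6 has the following immediate consequence.

**Observation 14.** *If $M$ emits finitely many bursts of rank at most $k$, the problem has a pseudo-polynomial algorithm and an FPTAS on $\mathcal G(M)$. Suppose instead that from some step on, $M$ keeps a fixed rank at most $k$, never resets, and both doubles and emits at bounded intervals. Then the problem is strongly NP-complete on $\mathcal G(M)$.*

In the second case, a burst of size at least $m$ appears in step $O(\log m)$, so the reduction takes polynomial time.

### 5.1 Thresholds and undecidability

*Proof of Theorem 1.* Raise the rank to $k_0$, and then alternately double and emit forever. Apply Observation 14. ∎

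*Proof of Theorem 5.* (a) Given a Turing machine $T$, use the schedule that simulates $T$ on the empty input and, if $T$ halts, alternately doubles and emits forever. The problem is strongly NP-complete on the resulting class if $T$ halts, and pseudo-polynomial otherwise. These outcomes exclude each other if $\mathrm P\ne\mathrm{NP}$.

(b) Modify this schedule to raise the rank once per simulated step, and let $\mathcal F_T$ be the resulting forbidden set. If $T$ halts after $\theta$ steps, the problem is pseudo-polynomial for $k<\theta+2$ and strongly NP-complete for $k\ge\theta+2$. Some halting machine $T$ satisfies $\theta+2>\psi(\mathcal F_T)$, since otherwise the halting problem would be decidable. ∎

### 5.2 Intermediate complexity

*Proof of Theorem 3.* First let $k_1<\infty=k_2$. For each integer $e$, define a schedule $M_e$ that raises the rank to $k_1$ and then goes through stages $1,2,\dots$. Stage $i$ simulates the $e$-th Turing machine on input $i$ until it halts. In odd stages, a double and an emit are inserted after each step of the simulator. In even stages, the only command is wait.

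Enumerate all clocked polynomial-time decision algorithms as $A_1,A_2,\dots$. Enumerate also all pairs $(\kappa_i,\rho_i)$ of an integer $\kappa_i\ge2$ and a clocked polynomial-time map $\rho_i$. Consider the following requirements.

- Requirement $2i-1$: on some input, $A_i$ fails to decide $L_{k_1}(\mathcal G(M_e))$.
- Requirement $2i$: on some input, $\rho_i$ fails to reduce Clique to $L_{\kappa_i}(\mathcal G(M_e))$.

By Lemma 8, the languages $L_k(\mathcal G(M_e))$ are decidable uniformly in $k$ and $e$. So one can search effectively for a witness to each requirement. By the recursion theorem [12], there is an $e$ such that the $e$-th machine halts on input $i$ exactly when requirement $i$ holds for $M_e$.

Suppose that some requirement fails. Then $M_e$ stays forever in the stage of the first such requirement. If this stage is odd, then $L_{k_1}(\mathcal G(M_e))$ is in P and, by Observation 14, NP-complete. If it is even, there are finitely many bursts, so Clique reduces to a language in P. Both cases give $\mathrm P=\mathrm{NP}$.

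Hence all requirements hold. No $L_k(\mathcal G(M_e))$ with $k\ge2$ is NP-complete, and $L_{k_1}(\mathcal G(M_e))\notin\mathrm P$. The latter extends to all $k\ge k_1$, by giving each extra agent a private isolated item of profit $q$. For $k<k_1$, Observation 14 gives a pseudo-polynomial algorithm.

If $k_2<\infty$, take the union of this class with the class of Theorem 1 for $k_0=k_2$. A minimal graph outside the union is covered by one forbidden graph from each class, so the union is admissible. Membership in either class is decidable in polynomial time. For $k<k_2$, instances from the second class are solvable in pseudo-polynomial time, so the union has the complexity of the first class. For $k\ge k_2$, it inherits hardness from the second.

Finally, if $k_1=\infty$, use a schedule that only waits. ∎

### 5.3 Prescribed running times

*Proof of Theorem 4.* Fix a machine that prints $f(2),f(3),\dots$ in unary. Our schedule works in rounds. In round $i$, it simulates $i$ steps of this machine. For each value $f(k)$ completely printed, it resets and then prepares and emits one burst of rank $k$. The size of this burst is $2^{if(k)}$ for part (a), and $2^{i+f(k)+k}$ for part (b).

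All of this takes a number of steps polynomial in $i$. The round ends by running an $i$-bit binary counter through all its values, which takes $\Theta(2^i)$ steps. Thus round $i$ begins and ends at steps $\Theta(2^i)$, with constants independent of $k$. For fixed $k$, every sufficiently late round emits a burst of rank $k$.

(a) Since $f$ is nondecreasing, $S_k(\tau)=O(\tau^{f(k)})$, and Theorem 6(ii) gives the upper bound. A burst of rank $k$ and size at least $m$ appears in step $O(m^{1/f(k)})$. So Clique reduces in time $2^{O(m^{1/f(k)})}=2^{o(m)}$ to an instance with $\log^{f(k)}(n+Q)=O(m)$. An algorithm with the excluded running time would solve Clique in time $2^{o(m)}$.

(b) For fixed $k$ we have $S_k(\tau)=O(\tau)$, so the problem is pseudo-polynomial. For large $m$, a burst of rank $k$ and size at least $m$ appears in a step $\tau=O(m/2^{f(k)+k})$. An $O((n+Q)^{f(k)})$-time algorithm would thus solve Clique in time
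$$2^{O(f(k)\tau)}\le2^{O(m/2^k)},$$
where the constant in the exponent is independent of $k$. For large $k$, this contradicts ETH. ∎

## 6 Conclusions

The monotonicity theorem of [6] has no converse at any number of agents, unless $\mathrm P=\mathrm{NP}$. This holds even for classes of chordal bipartite graphs with finitely many forbidden induced subgraphs. Under the same assumption, these classes admit neither a dichotomy nor an effective classification.

Our forbidden sets are large, and our reduction gives different agents different profit functions. It would be interesting to know whether every threshold $k_0$ also occurs with identical profits, or with a number of forbidden graphs independent of $k_0$. Our results do not address the questions of [6] on interval bigraphs and planar bipartite graphs.

## A Proof of Lemma 7

Let the tape of $M$ be infinite to the left. We represent the situation after any number of steps by the word
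$$\xi\ \mid\ \uparrow^{\,r-2}\ \bullet^{\,s}\ \#.$$
Here $\xi$ lists a final part of the tape containing all visited cells, with the state attached to the scanned symbol. The initial word has four symbols. Padding symbols $\square$ may occur anywhere.

A finite-state transducer can perform one step of $M$ in a single left-to-right pass, writing at most two symbols for each symbol read. It skips $\square$. On the first symbol of $\xi$, it writes the updated content of one new cell to the left. On each later symbol of $\xi$, it writes the updated previous cell, which depends only on three consecutive cells. On $\mid$, it writes the updated last cell and $\mid$.

By this point it knows the command. It copies the rest of the word with these changes:

- for raise, the first $\bullet$ becomes $\uparrow\bullet$;
- for double, every $\bullet$ becomes $\bullet\bullet$;
- for reset, every $\uparrow$ and all but the first $\bullet$ are erased;
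- for emit, every $\bullet$ becomes $\star$, which is read as $\bullet$ in the next pass.

After $\#$, it returns to its initial state. Pad each output on the right with $\square$ to exactly two symbols.

Place the initial word at indices $4,\dots,7$. For $i\ge4$, let the transducer read index $i$ and write indices $2i$ and $2i+1$. The word after step $\tau$ then occupies $[2^{\tau+2},2^{\tau+3})$.

For $i\ge8$, the letter $w_i$ records the symbol at index $i$, the parity of $i$, a state of the transducer, and a flag. The state is the one before reading index $\lfloor i/2\rfloor$ if $i$ is even, and the one after reading it if $i$ is odd. The flag is switched on at each $\uparrow$ and off at each $\#$.

Let $w_0,\dots,w_7$ be eight additional letters, each determining the next. The last four carry the initial word, and $w_7$ also records odd parity, the initial state, and that the flag is off. Then $w_i$ is a function of $w_{i-1}$ and $w_{\lfloor i/2\rfloor}$ for all $i\ge1$.

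The stop letters are those with symbol $\star$, the rising letters are those with symbol $\uparrow$, and the gate letters are those with the flag on. Both $\star$ and $\uparrow$ are written only at even indices. The run of a stop is empty if $r=2$. Otherwise it begins at the first $\uparrow$ of the current word and contains all $r-2$ of them. Properties (a) and (b) follow. ∎
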